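# A Short Derivation of Lifted Facets for 0−1 Mixed-Integer Bilinear Covering Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Chung, Richard and Tawarmalani that lifted bilinear cover inequalities define facets of the convex hull of a 0−1 mixed-integer bilinear covering set. The hypotheses on the cover and the choices of coefficients are exactly theirs. The proof reads the lifting function as the length of a union of intervals inside a window. One estimate then yields both the value of this function and its subadditivity, and no seed inequality or lifting theorem is needed. For full-dimensional sets, and under the original hypotheses, the same argument gives their reverse cover and clique inequalities and the corresponding facets of single-node flow sets. For the clique inequalities, one constant in their 2011 manuscript must first be corrected.

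## 1 Introduction and motivation

Let $N=\{1,\dots,n\}$, and let $d>0$ and $a_j>0$ for $j\in N$ be real numbers. Chung, Richard and Tawarmalani [3] study the convex hull $PB$ of the bilinear covering set

$$B=\Big\{(x,y)\in\{0,1\}^n\times[0,1]^n \;\Big|\; \sum_{j\in N}a_jx_jy_j\ge d\Big\}.$$

Its subset $F=\{(x,y)\in B\mid y\le x\}$ is the fixed-charge single-node flow set without inflows, whose convex hull we denote by $PF$. We write $a(S)=\sum_{j\in S}a_j$ and $t^+=\max\{t,0\}$. As in [3], we work throughout under

**Assumption 1.** $a(N)-a_i\ge d$ for all $i\in N$.

We take the main theorem of [3] to be Theorem 3.14, which describes an exponentially large family of facets of $PB$, the *lifted bilinear cover inequalities*. Theorems 3.20 and 3.26 there give two companion families. These numbers refer to the manuscript of March 1, 2011, which we have not compared with the journal text.

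The only earlier proof of the main theorem that we know is the original one. It shows that a seed inequality is a facet of a restriction, computes a first lifting function, lifts one group of variables, and computes a second lifting function by cases. That function is shown to be subadditive through a general theorem on minima of translates of subadditive functions. The remaining variables are then lifted. Both rounds use the sequence-independent lifting theorem of Richard and Tawarmalani [11], which extends work of Wolsey [12] and Gu et al. [7].

Our proof starts from a picture. Place intervals on the half-line, with nonincreasing lengths and nondecreasing gaps. Among all windows of a given width, the leftmost one contains the largest total length of intervals. This total, as a function of the width, is therefore subadditive. The estimate that proves this also gives a max–min formula, which identifies the function as the lifting function in a few lines. The facet property is then checked directly in the full space.

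Several ingredients are not new. The inequalities, the optimal solutions of the lifting problems, and the use of chords in Lemma 3.2 come from [3]. Superadditive functions of the same kind, and their use for flow and knapsack sets, appear in Gu et al. [6, 7], Atamtürk [1, 2], and Louveaux and Wolsey [8]. That a function equal to its own modulus of continuity is subadditive is classical; the Cantor function is a familiar example (see Doboš [4]). Our contribution is to apply this view to the lifting functions of [3] and to use it in place of the two-stage construction. Later work of Rahman and Mahajan [10] and of Gu, Dey and Richard [5] concerns different bilinear sets. In particular, the lifted bilinear cover inequalities of [5] are different, nonlinear inequalities.

Section 2 fixes terminology. Sections 3.1 and 3.2 contain the whole proof of the main theorem, which is Theorem 3.4 below. Sections 3.3 and 3.4 treat the companion families, Section 4 treats $PF$, and Section 5 concludes.

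## 2 Basic polyhedral results

The $2n+1$ points $(\mathbf 1,\mathbf 1)$, $(\mathbf 1,\mathbf 1-e_i)$ and $(\mathbf 1-e_i,\mathbf 1-e_i)$ are affinely independent and lie in $F$ by Assumption 1. Hence $PF$ and $PB$ are full-dimensional.

We identify facets by the standard indirect method [9]. Given a nonzero valid inequality, call a point of $B$ *tight* if it satisfies the inequality with equality. If tight points exist, the face has dimension $2n-\dim\mathcal E$, where $\mathcal E$ is the linear space of equations

$$\gamma x+\eta y=\delta \tag{1}$$

that hold at all tight points. In particular, the face is a facet exactly when every such equation is a multiple of the given inequality. The same holds with $F$ in place of $B$.

We call $j\in N$ an *item* and say that it *carries* $a_jx_jy_j$. A *setting* of some items assigns to each of them a pair $(x_j,y_j)\in\{0,1\}\times[0,1]$. An item is *closed* if this pair is $(0,0)$ and *full* if it is $(1,1)$. For $T\ne\emptyset$ and $0\le t\le a(T)$, to *send $t$ through $T$* is to set $(x_j,y_j)=(1,t/a(T))$ for all $j\in T$.

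## 3 Lifted inequalities

### 3.1 Subadditivity of lifting functions

Let $q\ge1$, $u_1\ge\dots\ge u_q>0$ and $0=v_1\le v_2\le\dots\le v_q$. Put

$$U_k=u_1+\dots+u_k,\qquad V_k=v_1+\dots+v_k,\qquad E_k=U_k+V_k .$$

The *comb* with these data is the union of the *teeth* $[E_k-u_k,E_k]$ for $k=1,\dots,q$. The first tooth starts at $0$, and tooth $k$ is preceded by a gap of length $v_k$.

For $w\ge0$, let $g(w)$ be the length of the part of the comb that lies in $[0,w]$, and let $\kappa(w)\ge1$ be the number of teeth that meet $[0,w]$.

**Lemma 3.1.** *The function $g$ is subadditive on $\mathbb R_+$, and*

$$g(w)=\max_{1\le k\le q}\ \min\{U_k,\;w-V_k\}, \tag{2}$$

*with the maximum attained at $k=\kappa(w)$.*

*Proof.* The interval $[0,\min\{w,E_k\}]$ lies in the comb except for gaps of total length at most $V_k$. Hence $g(w)\ge\min\{U_k,w-V_k\}$ for every $k$.

Now let $J$ be any closed interval of length $w$ that meets exactly $k\ge1$ teeth. These teeth have total length at most $U_k$. The $k-1$ gaps between them lie in $J$ and have total length at least $V_k$. So the part of the comb in $J$ has length at most

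$$\min\{U_k,w-V_k\}\le g(w).$$

The bound $g(w)$ also holds if $J$ meets no tooth. Taking $J=[0,w]$ gives (2) and its maximizer. Taking $J=[w',w'+w]$ gives $g(w'+w)-g(w')\le g(w)$. □

We next describe the lifting coefficients. Fix $a>0$. Let $0=Q_0<Q_1<\dots<Q_{m+1}=a$ list the number $0$, the $E_k$ smaller than $a$, and $a$. Let $s_j$ be the slope of the chord of $g$ over $[Q_j,Q_{j+1}]$. The following pairs $(\alpha,\beta)$ are *admissible for $a$*, and each comes with two linearly independent *contact points*:

- for $j=0,\dots,m$, the $j$th *chord pair* $\big(g(Q_j)-s_jQ_j,\ s_ja\big)$, with contact points $(1,Q_j/a)$ and $(1,Q_{j+1}/a)$;
- the *flat pair* $(g(a),0)$, with contact points $(0,1)$ and $(1,1)$.

**Lemma 3.2.** *If $(\alpha,\beta)$ is admissible for $a$, then $\alpha x+\beta y\ge g(axy)$ on $\{0,1\}\times[0,1]$, with equality at both contact points.*

*Proof.* The equalities hold by construction. Since $g$ is nondecreasing and $g(0)=0$, the inequality needs proof only for a chord pair and $x=1$.

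On $[E_{k-1},E_k]$, where $E_0=0$, the function $g$ has slope $0$ and then slope $1$. It is therefore convex there, and its chord has slope $u_k/(u_k+v_k)$, which is nonincreasing in $k$. Beyond $E_q$ it is constant. By convexity, cutting the last interval short at $a$ cannot increase the slope of its chord. Thus the chords over the intervals $[Q_j,Q_{j+1}]$ form a concave function above $g$. The line through each chord then lies above $g$ on all of $[0,a]$. □

### 3.2 Lifted bilinear cover inequalities

Let $(C,M,T)$ be a partition of $N$, with $M$ possibly empty, such that

$$\mu:=a(C)-d>0\qquad\text{and}\qquad 0<\max_{j\in C}a_j-\mu<a(T). \tag{3}$$

These are Conditions (A1)–(A4) of [3]. Number the items of $C$ with $a_j>\mu$ as $1,\dots,q$, so that $a_1\ge\dots\ge a_q$. Put $A_k=a_1+\dots+a_k$ and $A_0=0$. We use the comb with teeth $[A_{k-1},A_k-\mu]$, for which

$$U_k=A_k-k\mu,\qquad V_k=(k-1)\mu .$$

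Define

$$D(x,y)=\sum_{j=1}^q(a_j-\mu)(1-x_j)-\sum_{j\in T}a_jy_j .$$

The next statement says that $g$ is the lifting function denoted by $P^C$ in [3].

**Proposition 3.3.** *For $w\ge0$, the maximum of $D$ over the settings of $C\cup T$ that carry at least $d-w$ is $g(w)$.*

*Proof.* For such a setting, put $Z=\{j\le q\mid x_j=0\}$, $k=|Z|$ and $t=\sum_{j\in T}a_jy_j$. If $k=0$, then $D\le0\le g(w)$. Otherwise, $d+\mu-a(Z)+t\ge d-w$ and $a(Z)\le A_k$ give

$$D=a(Z)-t-k\mu\le\min\{A_k-k\mu,\ w-(k-1)\mu\}\le g(w).$$

For equality, take $k=\kappa(w)$ and $t=(A_k-\mu-w)^+$. Since $w\ge A_{k-1}$, we have $t\le a_k-\mu<a(T)$. Close $1,\dots,k$, make the rest of $C$ full, and send $t$ through $T$. This setting carries $d+\mu-A_k+t\ge d-w$, and $D=U_k-t=\min\{U_k,w-V_k\}=g(w)$. □

**Theorem 3.4** (Theorem 3.14 of [3])**.** *Assume (3), and let $(\alpha_i,\beta_i)$ be admissible for $a_i$ for each $i\in M$. Then*

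$$\sum_{j\in C}(a_j-\mu)^+x_j+\sum_{j\in T}a_jy_j+\sum_{i\in M}(\alpha_ix_i+\beta_iy_i)\ \ge\ \sum_{j\in C}(a_j-\mu)^+ \tag{4}$$

*defines a facet of $PB$.*

*Proof.* Let $(x,y)\in B$, and let $w$ be the amount carried by $M$. Lemma 3.2, Lemma 3.1 and Proposition 3.3 give in turn

$$\sum_{i\in M}(\alpha_ix_i+\beta_iy_i)\ \ge\ \sum_{i\in M}g(a_ix_iy_i)\ \ge\ g(w)\ \ge\ D(x,y),$$

which is (4). Now suppose that (1) holds at all tight points.

Let $p$ be the point at which $C$ is full and all other items are closed. It is tight and carries more than $d$. It stays tight if one $y_j$ with $j\in C$ is lowered slightly, or if one $x_j$ with $j\in T$ is raised to $1$. Hence $\eta_C=0$ and $\gamma_T=0$.

For $j\in C$, obtain a tight point $p^j$ from $p$ by closing $j$ and sending $(a_j-\mu)^+$ through $T$. By (3), all entries of $y_T$ at $p^1$ lie strictly between $0$ and $1$. Every small change of $y_T$ that preserves $\sum_{j\in T}a_jy_j$ therefore keeps $p^1$ tight, so $\eta_T$ is a multiple of $a_T$. After subtracting a multiple of (4) from (1), we may assume that also $\eta_T=0$. Comparing $p^j$ with $p$ now gives $\gamma_C=0$, and evaluating at $p$ gives $\delta=0$.

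Finally, put an item $i\in M$ at either of its contact points and close the rest of $M$. Proposition 3.3, with $w=a_ix_iy_i$, extends this to a tight point. So $\gamma_ix_i+\eta_iy_i=0$ at two linearly independent points, and $\gamma_i=\eta_i=0$. Thus (1) was a multiple of (4). □

**Example 3.5.** Example 3.12 of [3] has weights $21,19,17,15,10$ and $d=20$. Let $C$ consist of the items of weights $15$ and $10$, and $T$ of the item of weight $17$. Then $\mu=5$, and the comb is $[0,10]\cup[15,20]$. The admissible pairs for $21$ are $(0,21)$, $(5,\frac{21}{2})$ and $(15,0)$. Those for $19$ are $(0,19)$, $(\frac{50}{9},\frac{76}{9})$ and $(14,0)$. They yield the nine facets listed in Example 3.15 of [3].

### 3.3 Lifted reverse bilinear cover inequalities

Now let $(R,M,T)$ be a partition of $N$, with $R$ possibly empty, such that

$$0<\lambda:=d-a(R)<a(T)\qquad\text{and}\qquad a_l>\lambda\ \text{ for some } l\in M. \tag{5}$$

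These are Conditions (A1), (A3) and (A4) of [3]. Our $R$, $M$ and $\lambda$ are written there as $C'$, $M\cup\{l\}$ and $a_l-\mu$.

Number the items of $M$ with $a_j>\lambda$ as $1,\dots,q$ in nonincreasing order of weight, and let $S$ be the rest of $M$. With $A_k=a_1+\dots+a_k$, we use the comb with teeth $[A_{k-1},A_k-\lambda]$. Define

$$c(x,y)=\sum_{j\in M}\min\{a_j,\lambda\}x_j+\sum_{j\in T}a_jy_j .$$

In the notation of [3], the next statement says that $P^M(-w)=g(w)-w$.

**Proposition 3.6.** *For $0\le w\le a(N)-d$, the minimum of $c$ over the settings of $M\cup T$ that carry at least $\lambda+w$ is $\lambda+w-g(w)$. It is attained with $y\le x$.*

*Proof.* If exactly $k$ of $x_1,\dots,x_q$ equal $1$, then $c=k\lambda+t$ with $t\ge0$, and the setting carries at most $A_k+t$. Hence

$$c\ge k\lambda+(\lambda+w-A_k)^+ . \tag{6}$$

The right side is $\lambda+w$ for $k=0$, and $\lambda+w-\min\{U_k,w-V_k\}$ for $k\ge1$. By Lemma 3.1, it remains to attain (6) for $k=\kappa(w)$.

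Put $t=(\lambda+w-A_k)^+$. If $k<q$, then $w<A_k$ and $t<\lambda<a(T)$. If $k=q$, the bound on $w$ gives $t\le a(S\cup T)$. Make $1,\dots,k$ full and close the rest of $M$. While the part of $t$ still to be carried exceeds $a(T)$, make another item of $S$ full. Each such item has weight at most $\lambda<a(T)$, so the final remainder lies in $[0,a(T)]$. Sending it through $T$ attains (6). □

**Theorem 3.7** (Theorem 3.20 of [3])**.** *Under Assumption 1 and (5), the inequality*

$$c(x,y)\ \ge\ \lambda+\sum_{j\in R}\big(a_j-g(a_j)\big)(1-x_j) \tag{7}$$

*defines a facet of $PB$.*

*Proof.* For $(x,y)\in B$, put $w=\sum_{j\in R}a_j(1-x_j)$. Then $M\cup T$ carries at least $\lambda+w$, which forces $w\le a(N)-d$. So $c\ge\lambda+w-g(w)$, and (7) follows by subadditivity.

Suppose that (1) holds at all tight points. Let $p^0$ have $R$ full, $M$ closed, and $\lambda$ sent through $T$. For $i\in M$, obtain $p^i$ from $p^0$ by making $i$ full and sending only $(\lambda-a_i)^+$ through $T$. All these points are tight.

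For $i\le q$, the point $p^i$ carries more than $d$ and has $y_T=0$. We may slightly lower any $y_j$ with $j\in R\cup\{i\}$, or set any $x_j$ with $j\in T$ to $0$. For $i\in S$, we may raise $y_i$ at $p^0$. Hence $\eta_{R\cup M}=0$ and $\gamma_T=0$.

Perturbing $y_T$ at $p^0$ and subtracting a multiple of (7), as in Theorem 3.4, we may assume that $\eta_T=0$. Comparing $p^i$ with $p^0$ gives $\gamma_M=0$.

Finally, close one $j\in R$ and keep the rest of $R$ full. By Assumption 1, Proposition 3.6 applies with $w=a_j$ and extends this to a tight point. Comparison with $p^0$ gives $\gamma_j=0$. So $\gamma_R=0$ and $\delta=0$. □

### 3.4 Lifted clique inequalities

Let $(K,H,M)$ be a partition of $N$, with $H$ and $M$ possibly empty. Let $K=\{1,\dots,r\}$, where $r\ge2$ and $a_1\le\dots\le a_r$. Assume that

$$a_r\le\mu:=a(K)-d\qquad\text{and}\qquad \rho:=a_1+a_2-\mu-a(H)>0. \tag{8}$$

This covers the situation of Conditions (C1) and (C2) in [3], where $H$ and $\rho$ are written $\widehat M$ and $\bar\mu$. The choice of $H$ made there also ensures that $a_i\ge\rho$ for all $i\in M$.

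We use the comb with $q=r-1$, all $u_k=\rho$, and $v_k=a_{k+1}-\rho$ for $k\ge2$. The gaps are nonnegative because $\rho\le a_1$. For $1\le k\le r-1$,

$$E_k=a_1+\dots+a_{k+1}-\mu-a(H),\qquad g(w)\ge k\rho\iff w\ge E_k. \tag{9}$$

For each $i\in M$, choose a pair $(\alpha_i,\beta_i)$ admissible for $a_i$. Let $L$ be the set of $i\in M$ for which $(1,1)$ is a contact point and $g(a_i)/\rho$ is not an integer.

**Theorem 3.8** (Theorem 3.26 of [3], corrected as in Example 3.9)**.** *Under (8), the inequality*

$$\rho\sum_{j\in K}x_j+\sum_{i\in M}(\alpha_ix_i+\beta_iy_i)\ \ge\ \rho(r-1) \tag{10}$$

*is valid and defines a face of $PB$ of dimension at least $2n-1-|L|$. It defines a facet if $L=\emptyset$, or if some $h\in M$ with $a_h\ge\rho$ is given its $0$th chord pair.*

*Proof.* Let $\sigma$ be the sum over $M$ in (10), and let $w$ be the amount carried by $M$. Lemmas 3.1 and 3.2 give $\sigma\ge g(w)\ge0$. This proves (10) when at most one $x_j$ with $j\in K$ vanishes. If exactly $k+1\ge2$ of them vanish, then $K\cup H$ carries at most $d-E_k$. So $w\ge E_k$ and $\sigma\ge k\rho$, which again gives (10).

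Suppose that (1) holds at all tight points. For $j\in K$, let $p^j$ have $K\setminus\{j\}$ full and all other items closed. This point is tight. It stays tight if $y_j$ is raised, or if an item of $H$ is moved to $(1,0)$ or $(1,1)$. Hence $\eta_K=0$ and $\gamma_H=\eta_H=0$, and comparing the $p^j$ shows that $\gamma$ is constant on $K$. After subtracting a multiple of (10), equation (1) reads

$$\sum_{i\in M}(\gamma_ix_i+\eta_iy_i)=0 .$$

Every setting of $M$ with $\sigma=g(w)=k\rho$ for an integer $k$ extends to a tight point: close $1,\dots,k+1$ and make the rest of $K\cup H$ full. Feasibility follows from (9) if $k\ge1$, and from (8) if $k=0$.

This applies when one item $i\in M$ is at a contact point and the rest of $M$ is closed, unless $i\in L$ and the contact point is $(1,1)$. So $(\gamma_i,\eta_i)$ vanishes for $i\notin L$, and is orthogonal to the other contact point for $i\in L$. Thus $\dim\mathcal E\le1+|L|$, which gives the dimension bound and the case $L=\emptyset$.

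If $h$ is as in the statement, then its pair is $(0,a_h)$ and $h\notin L$. For $i\in L$, the number $a_i$ is interior to some tooth $k$. Make $i$ full, let $h$ carry $E_k-a_i<\rho$, and close the rest of $M$. Then $w=E_k$ and $\sigma=g(a_i)+E_k-a_i=k\rho$. The resulting tight point gives $\gamma_i+\eta_i=0$. So $(\gamma_i,\eta_i)$ is orthogonal to both contact points and vanishes. □

The function $g/\rho$ is the function $\Psi$ of [3], apart from one constant. For $k\ge1$, our tooth $k+1$ starts at $B_k=a_3+\dots+a_{k+2}$, whereas the manuscript subtracts $a(H)$ from this sum. The two definitions agree when $H=\emptyset$. The extra term appears to be a slip, since it conflicts with the identity $B_{r-2}+\rho=d-a(H)$ stated there. With that term, the facet claim can fail.

**Example 3.9.** Let $a=(10,15,17,1,21)$, $d=20$, $K=\{1,2,3\}$ and $H=\{4\}$, so that $\rho=2$. The printed value $B_1=16$ would make

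$$x_1+x_2+x_3+\tfrac78x_5+\tfrac{21}{16}y_5\ge2$$

a facet. But this inequality is the combination, with weights $\frac{119}{120}$ and $\frac1{120}$, of

$$x_1+x_2+x_3+\tfrac{15}{17}x_5+\tfrac{21}{17}y_5\ge2\qquad\text{and}\qquad x_1+x_2+x_3+\tfrac{21}{2}y_5\ge2 .$$

These are two distinct facets given by Theorem 3.8, in which $B_1=17$.

## 4 Relations to the fixed-charge single-node flow set

Almost all the tight points used above satisfy $y\le x$. The same proofs therefore give Theorems 4.12, 4.16 and 4.18 of [3], the last with the correction just described.

**Corollary 4.1.** *Under the hypotheses of Theorems 3.4, 3.7 and 3.8, respectively:*

1. *Inequality (4) defines a facet of $PF$ if and only if every $(\alpha_i,\beta_i)$ equals a chord pair.*
2. *Inequality (7) defines a facet of $PF$ if and only if $S=\emptyset$.*
3. *Inequality (10) defines a facet of $PF$ if $a_r<\mu$, only chord pairs are chosen, and one of the two facet conditions of Theorem 3.8 holds.*

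*Proof.* Validity follows from $F\subseteq B$. Tight points outside $F$ were used in only three places: at the contact point $(0,1)$ of a flat pair, in raising $y_i$ for $i\in S$, and in raising $y_j$ for a closed $j\in K$. The stated conditions exclude the first two. For the third, $a_r<\mu$ implies that each $p^j$ carries more than $d$. We then obtain $\eta_K=0$ by lowering the $y$-coordinates of its full items instead. This proves sufficiency.

For necessity in part 1, suppose that item $i$ has a flat pair that equals no chord pair. Its last chord pair $(\alpha,\beta)$ satisfies $\alpha+\beta=g(a_i)$, and so $\beta>0$. Then (4) is the sum of $\beta(x_i-y_i)\ge0$ and the inequality (4) that uses $(\alpha,\beta)$.

In part 2, moving an item $i\in S$ to $T$ preserves (5), $\lambda$ and $g$. Then (7) is the sum of $a_i(x_i-y_i)\ge0$ and the inequality (7) for the new partition.

In both cases, all tight points of $F$ satisfy $x_i=y_i$. Since $T\ne\emptyset$, this equation is not a multiple of the inequality, so the face is not a facet. □

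## 5 Discussion and conclusion

For the main theorem, Lemma 3.1 takes the place of Theorem 3.4 and Corollaries 3.5 and 3.11 of [3], and formula (2) removes the case analysis in their Proposition 3.10. The seed facet, the first round of lifting, and the lifting theorem (their Propositions 2.9, 3.8, 3.9 and 3.2) are not needed. The same two lemmas serve all three families: the cover and reverse cover inequalities use combs with equal gaps, and the clique inequalities use combs with equal teeth.

We have not reproved the other results of [3]. These include its general subadditivity criteria, which apply to functions beyond combs, the nondominance and maximality of $\Psi$, and the extended formulation that links $PB$ and $PF$. None of them is used above.
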